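# A lower bound on the fluctuations of voting on popularity networks, and the networks that attain it

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the voting model of Hisakado, Nakayama and Mori, each voter refers to $r$ earlier voters, drawn with popularity $(r+\omega\times\text{out-degree})_+$. We ask how much the convergence can be improved by an arbitrary popularity rule, which may use the whole past network but not the votes. We take $r$ odd. The independents either favor the correct candidate, or are unbiased with the ratio of herders below its critical value. Suppose that the mean square distances of the popularity ratio and the vote ratio from the good equilibrium are asymptotically at most $\alpha/t$ and $\beta/t$. We prove that $(\alpha,\beta)$ lies on or above an explicit curve, parametrized by an interval of negative $\omega$. A point of the curve is attainable if and only if $r/|\omega|$ is an integer. Every rule attaining it agrees, on logarithmic average, with the Hisakado–Nakayama–Mori rule for that $\omega$. For $r\ge3$, all other points are attained within a factor $25/24$. In the two-peak phase, sparse restarts remove the wrong cascade and give the same constants at a set of times of logarithmic density one.

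## I. Introduction

When people copy earlier choices, the network of references determines how long an accidental majority is remembered. Hisakado, Nakayama and Mori [1] studied this effect in a family of growing networks with a parameter $\omega$. It contains the Barabási–Albert model ($\omega=1$), a random graph ($\omega=0$) and a lattice ($\omega=-1$). They found that for $\omega>-1$ the equilibria do not depend on $\omega$, whereas the convergence speed and the probability of a wrong cascade do.

This family is a very small part of the possible networks. Popularity could depend on age, on a nonlinear function of the degree, or on all the descendants of a voter. One might expect such information to give smaller fluctuations.

We show that, under the assumptions of Section III, certain networks of [1] cannot be improved by any popularity rule that does not see the votes. There are two fluctuating quantities: the ratio of correct votes, and the same ratio weighted by popularity, which is what the next voter perceives. When both converge to the good equilibrium at the normal speed, their mean square errors obey a trade-off. Equality forces the popularity to be asymptotically a decreasing linear function of the degree.

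Earlier work analyzes specified rules or classes of rules. Limits of the vote ratio are known for nonlinear urns [2] and for preferential attachment [3]. For $r=1$ the model is an elephant random walk. The closest work is that of Wang and Yang [4], who determine its fluctuations for a large class of deterministic memory laws and optimize the critical point over bounded memory densities. Their laws do not respond to the realized network, which our extremal rules do. Fluctuations with several references are studied in [5] for a popularity that depends on the votes, a case outside our class.

Several ideas are borrowed. We use the Harris inequality [6] and a covariance bound of Newman [7]. Our curve has the same shape as the relation between imbalance and predictability for Smith's biased coin [8]. Its two ends correspond to the optimal gain [9] and to averaging [10] in stochastic approximation, whose standard methods we use in Appendix B. The main new step is a comparison of majority voting under an arbitrary rule with a linear model on the same random network.

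Sections II and III define the networks and the voting. Section IV states the results and proves the lower bound. Section V gives the constructions, and Section VI concludes. Two lemmas are proved in the appendices.

## II. Network

Voters $1,2,\dots$ arrive in order. The first $r+1$ are *initial* and have no references. For each later voter $s$, a **popularity rule** specifies a probability vector $w(s)=(w_v(s))_{v<s}$. It may depend on $s$, on all earlier references and on auxiliary randomness, but not on the voters' types or votes.

Voter $s$ draws references $v_1,\dots,v_r$ independently from $w(s)$. A repeated draw is either kept, or redrawn provided that an unselected voter of positive popularity remains. The results hold under either convention. The conditional probability of a repetition is at most $r^2\|w(s)\|^2$, where $\|\cdot\|$ is the Euclidean norm.

Let $d_v(s)$ be the number of references to $v$ made before time $s$. Let $\mathcal G_s$ be generated by the auxiliary randomness and the references of voters up to $s$, and put $\mathcal G=\mathcal G_\infty$.

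For $-1<\omega<0$, put $M=r/|\omega|>r$. The rule $F_\omega$ gives each new voter an independent capacity $m_v\in\{\lfloor M\rfloor,\lceil M\rceil\}$ of mean $M$, and sets
$$w_v(s)\propto (m_v-d_v(s))_+ .$$
The initial voters have any fixed positive integer capacities. **If $M$ is an integer, $F_\omega$ is the network of [1].**

## III. Voting Model

Let $r$ be odd, $0<p<1$ and $1/2\le q<1$. Write $X_s=1$ if voter $s$ votes correctly and $X_s=0$ otherwise. A non-initial voter is a herder with probability $p$, and then follows the majority of the references. All other voters are independents, and vote correctly with probability $q$. These choices are independent of each other and of $\mathcal G$.

The popularity ratio and the vote ratio are
$$\hat Z(s)=\sum_{v<s}w_v(s)X_v,\qquad Z(s)=\frac1s\sum_{v\le s}X_v .$$

Let $\pi(x)=P(\mathrm{Bin}(r,x)>r/2)$ and $f(x)=(1-p)q+p\pi(x)$. The good equilibrium $z$ is the largest fixed point of $f$. Put $\lambda=f'(z)$, which is called $pA$ in [1]. Throughout we assume
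$$q>1/2,\qquad\text{or}\qquad q=1/2\ \text{ and }\ p\pi'(1/2)<1 .$$
Since $f$ is concave on $[1/2,1]$, $z$ is its only fixed point there, and $0<\lambda<1$. We speak of the *one-peak phase* if $z$ is the only fixed point in $[0,1]$, and of the *two-peak phase* otherwise. In the latter case $q>1/2$.

We say that a rule **achieves** a pair of finite numbers $(\alpha,\beta)$ if
$$\limsup_{s\in\mathcal T}\,sE(\hat Z(s)-z)^2\le\alpha,\qquad \limsup_{s\in\mathcal T}\,sE(Z(s)-z)^2\le\beta \tag{1}$$
for some deterministic set $\mathcal T$ of logarithmic density one. This means $\sum_{s\in\mathcal T,\,s\le T}1/s\sim\log T$.

## IV. Lower Bound for All Popularity Rules

### A. Results

Define
$$\mu=\frac1{1-\lambda},\qquad \sigma^2=z(1-z)\Big(1-\frac{\lambda^2}{r}\Big),\qquad a=\sigma^2\mu^2,\qquad b=a+\frac{z(1-z)}r .$$
For $-1<\omega\le-\lambda$, put
$$\kappa=-\frac{\omega+\lambda}{1+\omega},\qquad \alpha_\omega=a+\frac{b\kappa^2}{1+2\kappa},\qquad \beta_\omega=a+\frac{b\lambda^2}{1+2\kappa}. \tag{2}$$
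As $\omega$ decreases from $-\lambda$ to $-1$, $\kappa$ increases from $0$ to $\infty$.

**Theorem 1.** *Suppose that a popularity rule achieves $(\alpha,\beta)$.*

*(i) There is $\omega\in(-1,-\lambda]$ with $\alpha\ge\alpha_\omega$ and $\beta\ge\beta_\omega$. Equivalently, $\alpha\ge a$, $\beta>a$ and*
$$4\lambda^2(\alpha-a)(\beta-a)\ \ge\ (a+\lambda^2b-\beta)_+^2 .$$

*(ii) If $(\alpha,\beta)=(\alpha_\omega,\beta_\omega)$ for some $\omega\in(-1,-\lambda]$, then $r/|\omega|$ is an integer, and*
$$\frac1{\log T}\sum_{r+1<s\le T}\frac1s\,E\sum_{v<s}\Big|w_v(s)-\frac{r+\omega d_v(s)}{(1+\omega)rs}\Big|\longrightarrow0 . \tag{3}$$

**Theorem 2.** *Let $-1<\omega\le-\lambda$ and*
$$\tau=\frac{\operatorname{Var}m_v}{M^2(1-\lambda^2/r)}\le\frac1{4r(r-\lambda^2)} .$$

*(i) In the one-peak phase, $F_\omega$ achieves $((1+\tau)\alpha_\omega,(1+\tau)\beta_\omega)$, with no exceptional times.*

*(ii) In the two-peak phase, $F_\omega$ with the restarts of Section V.B achieves the same pair. For this rule $E(Z(s)-z)^2=O(1/s)$ at all times, and $Z(s)\to z$ almost surely.*

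Here $\tau=0$ when $r/|\omega|$ is an integer, and $\tau\le1/24$ whenever $r\ge3$.

### B. Comparison with a linear model

Fix a rule satisfying (1). Fix a free ultrafilter on the integers and write $\operatorname{Lim}$ for the limit along it. For a random sequence $Y_s$, set
$$\langle Y_s\rangle=\operatorname{Lim}_T\frac1{\log T}\sum_{s\in\mathcal T,\ r+1<s\le T}\frac{EY_s}{s}.$$
This average is linear and positive. If $Y$ is uniformly bounded, the restriction to $\mathcal T$ has no effect, and exchanging the sums gives
$$\Big\langle \frac1s\sum_{u<s}Y_u\Big\rangle=\langle Y_s\rangle . \tag{4}$$
A random set $B$ of voters is *negligible* if $\{s\in B\}\in\mathcal G_s$ for all $s$ and $\langle 1_{s\in B}\rangle=0$.

Let $K_{uv}=\operatorname{Cov}(X_u,X_v\mid\mathcal G)$. Let $Q_{sv}$ be the fraction of the references of $s$ that equal $v$, with zero rows for initial voters. With $e_s$ the unit row vector, define
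$$\psi_s=\sum_{i\ge0}\lambda^ie_sQ^i .$$
Then $\psi_s\ge0$ and $\|\psi_s\|_1\le\mu$. For non-initial $s$,
$$\psi_s=e_s+\frac\lambda r\sum_{i=1}^r\psi_{v_i}. \tag{5}$$
The entry $\psi_s(u)$ is the influence of $u$ on $s$ in the linearized model.

**Lemma 1.**

*(a) $\langle s\|w(s)\|^2\rangle<\infty$.*

*(b) If $B$ is negligible, then $\langle\sum_{v\in B}w_v(s)\rangle=0$, and the voters with a reference in $B$ form a negligible set.*

*(c) For every $\ell\ge2$ there is a negligible set $B$ with the following properties. For $s\notin B$ and $i\le\ell$, $e_sQ^i$ is a probability vector. The vectors $\varphi_s=1_{s\notin B}\sum_{i\le\ell}\lambda^ie_sQ^i$ satisfy*
$$K_{uv}\ge(1-1/\ell)\,\sigma^2\,\varphi_u\cdot\varphi_v\qquad\text{for all }u,v .$$

The proof is in Appendix A. By (a), repeated draws can be ignored when averaging bounded quantities.

The influences on the two ratios are described by
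$$g(s)=\sum_{v<s}w_v(s)\psi_v,\qquad h(s)=\sum_{v<s}\psi_v .$$
We have $\|g\|_1\le\mu$ and $\|h\|_1\le\mu s$. These bounds give tightness, so there is a pair of nonnegative random variables $(G,H)$ with
$$\mathbf E\,\Phi(G,H)=\Big\langle\frac1s\sum_{u<s}\Phi\big(sg_u(s),h_u(s)\big)\Big\rangle \tag{6}$$
for all bounded continuous $\Phi$.

Define $g^\ell\le g$ and $h^\ell\le h$ by replacing $\psi$ with $\varphi$. By Lemma 1 and (4),
$$\langle\|g^\ell\|_1\rangle=\langle\|h^\ell\|_1/s\rangle=\mu(1-\lambda^{\ell+1}).$$
Thus $\langle\|g-g^\ell\|_1\rangle$ and $\langle\|h-h^\ell\|_1/s\rangle$ tend to zero as $\ell\to\infty$.

Both ratios are combinations of the votes with nonnegative, $\mathcal G$-measurable coefficients. A mean square error is at least the expected conditional variance. Hence Lemma 1(c) and (1) give
$$(1-1/\ell)\sigma^2\langle s\|g^\ell\|^2\rangle\le\alpha,\qquad (1-1/\ell)\sigma^2\langle\|h^\ell\|^2/s\rangle\le\beta .$$
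Apply these bounds to the Lipschitz functions $\min(x,R)^2\le x^2$ and $(x-R)_+\le x^2/R$. Let $\ell\to\infty$ and then $R\to\infty$. The second function gives uniform integrability, so (6) holds for all continuous $\Phi$ of at most linear growth. We obtain
$$\mathbf EG=\mathbf EH=\mu,\qquad \sigma^2\mathbf EG^2\le\alpha,\qquad\sigma^2\mathbf EH^2\le\beta . \tag{7}$$

### C. The trade-off

The vector $h$ grows at each step by an amount whose mean is determined by $g$. This links $G$ and $H$.

Take $R>2\mu$. Let $\chi(x)=(x-\mu)^2$ on $[0,R]$, continued by its tangent line for $x>R$. Let $c_R$ be continuous, with $1_{x>R-\mu}\le c_R(x)\le1_{x>R-2\mu}$. By convexity, for $x\ge0$ and $0\le y\le\mu$,
$$\chi(x+y)-\chi(x)\ge\chi'(x)y+y^2-\mu\,c_R(x)\,y .$$

By (5), $h(s+1)=h(s)+e_s+y$, where $y=(\lambda/r)\sum_i\psi_{v_i}$ and $\|y\|_1\le\mu$. The increment of $\sum_{u<s}\chi(h_u(s))$ is therefore uniformly bounded, and is at least
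$$\chi(1)+\|y\|^2+\sum_{u<s}\big[\chi'(h_u)-\mu c_R(h_u)\big]y_u . \tag{8}$$
Here $\chi(1)=\lambda^2\mu^2$. For independent draws, $E[y\mid\mathcal G_{s-1}]=\lambda g(s)$.

For $v$ outside the set $B$ of Lemma 1(c) and $i\le\ell$, the probability vector $e_vQ^i$ has at most $r^i$ nonzero entries. Thus $\|\psi_v\|^2\ge\sum_{i\le\ell}(\lambda^2/r)^i$. Also $\|y\|^2\ge(\lambda/r)^2\sum_i\|\psi_{v_i}\|^2$. Using Lemma 1(b) and letting $\ell\to\infty$, we get
$$\langle\|y\|^2\rangle\ge\frac{\lambda^2}{r-\lambda^2}.$$

Average (8), using (4), (6) and $\mu^2+1/(r-\lambda^2)=b/\sigma^2$. The result is
$$\mathbf E\chi(H)\ge\lambda^2b/\sigma^2+\lambda\mathbf E[G\chi'(H)]-\lambda\mu\,\mathbf E[Gc_R(H)] .$$
Let $R\to\infty$, using (7) and dominated convergence. For the centered variables $N=G-\mu$ and $D=(H-\mu)/\lambda$, this gives
$$\mathbf ED^2\ge b/\sigma^2+2\,\mathbf E[ND] .$$
We use this to bound the cross term in $\mathbf E(N+\kappa D)^2$. With (7), for every $\kappa\ge0$,
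$$\begin{aligned}0\le\sigma^2\mathbf E(N+\kappa D)^2&\le\alpha-a+\frac{\kappa(1+\kappa)}{\lambda^2}(\beta-a)-\kappa b\\&=\alpha-\alpha_\omega+\frac{\kappa(1+\kappa)}{\lambda^2}(\beta-\beta_\omega).\end{aligned}\tag{9}$$

Letting $\kappa\to\infty$ shows that $\beta>a$. If $\beta\ge a+\lambda^2b$, take $\kappa=0$. Otherwise take $\kappa$ with $\beta_\omega=\beta$. In both cases (9) gives $\alpha\ge\alpha_\omega$, which proves Theorem 1(i).

### D. The case of equality

Suppose that $(\alpha,\beta)=(\alpha_\omega,\beta_\omega)$. By (9), $N+\kappa D=0$ almost surely. By (6), the vector
$$x(s)=sg-\mu\mathbf 1+\frac\kappa\lambda(h-\mu\mathbf 1)$$
satisfies $\langle\|x(s)\|_1/s\rangle=0$. Restrict $Q$ to the voters before $s$. Then
$$g(I-\lambda Q)=w,\qquad h(I-\lambda Q)=\mathbf 1,\qquad \mathbf 1(I-\lambda Q)=\mathbf 1-\lambda d/r .$$
Hence the $v$-th entry of $x(I-\lambda Q)$ is
$$sw_v-\mu(1+\kappa)+\mu(\lambda+\kappa)\frac{d_v}r=sw_v-\frac{r+\omega d_v}{(1+\omega)r}.$$
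We have $\|x(I-\lambda Q)\|_1\le2\|x\|_1$, and the ultrafilter was arbitrary. This proves (3).

Let $n_k=\langle\#\{v<s:d_v(s)=k\}/s\rangle$. The mean degree is at most $r$, so $\sum_kn_k=1$. Apply (4) to the increments of $\#\{v:d_v>k\}$, and then use (3):
$$\sum_{i>k}n_i=r\Big\langle\sum_{v:\,d_v=k}w_v\Big\rangle=\frac{r(M-k)}{M-r}\,n_k .$$
This forces $n_k=0$ for $k>M$. If $M$ were not an integer, downward induction would give $n_k=0$ for every $k$, a contradiction. Theorem 1 is proved. ∎

## V. Networks That Attain the Bound

Fix $\omega\in(-1,-\lambda]$ and put $\Lambda=M-r$. We need an estimate that is uniform in the starting state. It is proved in Appendix B.

**Lemma 2.** *Start $F_\omega$ from $n$ voters with given votes. Suppose that their popularities are integers bounded by a fixed constant, with total at least $\Lambda n/2$. In the two-peak phase, suppose also that their popularity ratio is at least $1/2$. Then, as $n\to\infty$,*
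$$tE(\hat Z(t)-z)^2\le(1+\tau)\alpha_\omega+o(1),\qquad tE(Z(t)-z)^2\le(1+\tau)\beta_\omega+o(1),$$
*uniformly in the starting state and in $n^{10}\le t\le\exp(n^{0.01})$.*

### A. One-peak phase

Given $t$, condition on the state at time $n=\lfloor t^{1/10}\rfloor$. Voter $v$ raises the total popularity by at least $m_v-r$, which has mean $\Lambda$. The hypothesis of Lemma 2 therefore fails with probability $O(e^{-cn})=o(1/t)$. Theorem 2(i) follows.

### B. Two-peak phase

To avoid the wrong equilibrium we use the lattice, which has no cascade transition [1].

Put $T_k=2^{k^2}$ and $N_k=k^{300}$. For all large $k$, treat the voters in $(T_k,T_{k+1}]$ as follows. Before that, use any rule.

1. For each of the first $N_k$ voters, take $w$ uniform on the preceding $r$ voters.
2. Give these $N_k$ voters popularity $\lceil M\rceil$ each, and all older voters popularity zero.
3. Run $F_\omega$ until time $T_{k+1}$.

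In step 1 the last $r$ votes form a finite, irreducible, aperiodic Markov chain. In its stationary state the majority of the references is correct with probability at least $1/2$. This follows from symmetry at $q=1/2$ and monotonicity in $q$. The stationary correct ratio is therefore at least $(1-p)q+p/2>1/2$.

By the large deviation bound for finite Markov chains, at least half of the $N_k$ votes are correct except with probability $O(e^{-cN_k})=o(1/T_{k+1})$. Moreover $\exp(N_k^{0.01})=e^{k^3}\ge T_{k+1}$ for large $k$. Lemma 2 thus applies within the period, with local time $t=s-T_k$.

Consider the $L^2$ norm of $\sum_{v\le s}(X_v-z)$. The current period contributes at most $N_k^{10}+C\sqrt t$. The completed periods contribute at most $C\sum_{i\le k}\sqrt{T_i}=O(\sqrt{T_k})$. Hence $E(Z(s)-z)^2=O(1/s)$. The Borel–Cantelli lemma along the squares, followed by interpolation, gives $Z(s)\to z$ almost surely.

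For $kT_k\le s\le T_{k+1}$ we have $t/s\to1$, and the completed periods contribute $o(\sqrt s)$. The constants of Lemma 2 therefore hold at these times. The remaining times up to $T_{k+1}$ have $\sum1/s=O(k\log k)=o(\log T_k)$. This proves Theorem 2(ii). ∎

## VI. Concluding Remarks

We compared all popularity rules that do not see the votes, under the assumptions of Section III. For each integer $M$ with $r<M\le r/\lambda$, the network of [1] with $\omega=-r/M$ is optimal, after restarts in the two-peak phase. No rule lowers one of its two constants while keeping the other. These networks have no hubs.

Formula (2) is singular at $\kappa=-1/2$, that is, at $\omega=1-2\lambda$. This is the super-normal transition of [1], so the optimal networks lie strictly inside the normal phase.

Table I gives an example. At these parameters, [1] predicts a variance of order $(\log t)/t$ for the random graph and $t^{-1/2}$ for the Barabási–Albert model.

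**Table I.** All attainable points of the curve for $r=3$, $q=1/2$, $p=1/3$.

| $\omega$ | $M$ | $\alpha_\omega$ | $\beta_\omega$ |
|---|---|---|---|
| $-1/2$ | 6 | $11/12$ | $7/6$ |
| $-3/5$ | 5 | $23/24$ | $13/12$ |
| $-3/4$ | 4 | $5/4$ | $1$ |

A condition on $\hat Z$ is needed for the bound on $\beta$. In the same example, putting all popularity on the preceding voter gives $sE(Z(s)-z)^2\to1/2<a$, but $\hat Z$ does not converge.

Between the attainable points we have determined the optimum only up to the factor $1+\tau$. We also leave open whether some network has a limiting correct ratio above $z$.

## Appendix A. Covariances of the Votes

We prove Lemma 1. Given $\mathcal G$, the votes can be realized as increasing functions of independent uniform variables. By the Harris inequality [6], increasing functions of the votes have nonnegative conditional covariance. In particular $K_{uv}\ge0$.

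Let $F$ and $F'$ be $[0,1]$-valued functions of $(X_u)_{u\in A}$ and $(X_v)_{v\in A'}$. Then $\sum_AX_u\pm F$ and $\sum_{A'}X_v\pm F'$ are increasing. As in [7], it follows that
$$|\operatorname{Cov}(F,F'\mid\mathcal G)|\le\sum_{u\in A,\,v\in A'}K_{uv}. \tag{10}$$

The means $x_u=E[X_u\mid\mathcal G]$ lie in $[(1-p)q,\,1-(1-p)(1-q)]$. So $K_{uu}\ge c_0$ for a constant $c_0>0$. For $u,v\le s$, both $x_u$ and $K_{uv}$ are $\mathcal G_s$-measurable.

### A. Parts (a) and (b)

Restrict $K$ to indices below $s$. On $\mathcal T$, (1) gives
$$E[wKw^{\mathsf T}]=O(1/s),\qquad E[\mathbf 1K\mathbf 1^{\mathsf T}]=O(s). \tag{11}$$
Since $wKw^{\mathsf T}\ge c_0\|w\|^2$, part (a) follows. For negligible $B$, the Cauchy–Schwarz inequality and (4) give
$$\Big\langle\sum_{v\in B}w_v\Big\rangle^2\le\langle s\|w\|^2\rangle\,\langle|B\cap[1,s)|/s\rangle=0 .$$
The conditional probability that $s$ has a reference in $B$ is at most $r\sum_{v\in B}w_v+r^2\|w\|^2$. This proves (b).

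### B. The references are nearly independent

Each entry $(wK)_u=\operatorname{Cov}(\hat Z,X_u\mid\mathcal G)$ lies between $0$ and $(wKw^{\mathsf T})^{1/2}$. By Cauchy–Schwarz,
$$\|wK\|^2\le\max_u(wK)_u\cdot wK\mathbf 1^{\mathsf T}\le(wKw^{\mathsf T})\,(\mathbf 1K\mathbf 1^{\mathsf T})^{1/2}.$$
By (11), this tends to zero in probability along $\mathcal T$.

For independent draws and $i\ne j$, $\|wK\|^2$ is the mean of $\sum_{u<s}K_{v_iu}K_{v_ju}$ given $\mathcal G_{s-1}$. Fix $0<\delta<c_0$. Let $B_\delta$ consist of the initial voters and of those $s$ for which one of these sums exceeds $\delta^2$. By Markov's inequality, $B_\delta$ is negligible. For $s\notin B_\delta$:

- for each $u<s$, at most one index $i$ has $K_{v_iu}>\delta$;
- $K_{v_iv_j}\le\delta$ for $i\ne j$, as is seen by taking $u=v_j$.

By (10), the referred votes are then within $C\delta$ of independent in total variation. Hence $x_s\le f(\max_ix_{v_i})+C\delta$.

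Suppose that $s$ and its first $k$ generations of ancestors avoid $B_\delta$. Iterating gives $x_s\le f^{\circ k}(1)+C_k\delta$. By (b), this holds outside a negligible set. Since $f^{\circ k}(1)\downarrow z$, we get $\langle(x_s-z)_+\rangle=0$. Also $\langle x_s-z\rangle=0$ by (1) and (4). Therefore
$$\langle|x_s-z|\rangle=0 . \tag{12}$$

### C. Part (c)

Fix $\varepsilon>0$. We claim that, for $s$ outside a negligible set,
$$\Big|K_{su}-\frac\lambda r\sum_iK_{v_iu}\Big|\le\varepsilon\quad(u<s),\qquad \Big|K_{ss}-\sigma^2-\frac{\lambda^2}{r^2}\sum_{i,j}K_{v_iv_j}\Big|\le\varepsilon . \tag{13}$$
By (12) and (b), we may assume that $s\notin B_\delta$ and that $x_s$ and all $x_{v_i}$ are within $\delta$ of $z$.

Given $u<s$, relabel the references so that $K_{v_iu}\le\delta$ for $i\ge2$. By (10), we may replace $X_{v_2},\dots,X_{v_r}$ by independent Bernoulli($z$) variables, independent of $(X_{v_1},X_u)$, at a cost $O(\delta)$. The probability that $X_s=1$ then becomes an affine function of $X_{v_1}$ with slope $f'(z)/r$. So $K_{su}=(\lambda/r)K_{v_1u}+O(\delta)$.

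We also have $K_{ss}=z(1-z)+O(\delta)$ and $\sum_{i,j}K_{v_iv_j}=rz(1-z)+O(\delta)$. Taking $\delta$ small proves (13).

By (5), the matrix $\Gamma_{uv}=\sigma^2\psi_u\cdot\psi_v$ satisfies (13) with $\varepsilon=0$. Call every voter $0$-regular. Call $s$ $(k+1)$-regular if it is non-initial, satisfies (13), and has $k$-regular references. These conditions are nested. By (b), the voters that are not $k$-regular form a negligible set.

Let $\Delta_k$ be the supremum of $|K_{uv}-\Gamma_{uv}|$ over $k$-regular $u,v$. Expanding the later index by (13) gives $\Delta_{k+1}\le\lambda\Delta_k+\varepsilon$. Hence
$$\Delta_k\le(1+\mu^2)\lambda^k+\mu\varepsilon .$$
Choose $k>\ell$ and $\varepsilon$ so that this is at most $\sigma^2(\lambda/r)^{2\ell}/\ell$. Let $B$ be the set of voters that are not $k$-regular. For $s\notin B$ and $i\le \ell$, $e_sQ^i$ is a probability vector.

If $\varphi_u\cdot\varphi_v=0$, the required inequality is $K_{uv}\ge0$. Otherwise $u,v\notin B$ and $\varphi_u\cdot\varphi_v\ge(\lambda/r)^{2\ell}$, so
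$$K_{uv}\ge\sigma^2\varphi_u\cdot\varphi_v-\Delta_k\ge(1-1/\ell)\sigma^2\varphi_u\cdot\varphi_v .\qquad∎$$

## Appendix B. Fluctuations under Negative Feedback

We prove Lemma 2. After $t$ voters, let $l_v$ be the unnormalized popularities, and put
$$L_t=\sum l_v,\qquad W_t=\sum l_v(X_v-z),\qquad S_t=\sum_{v\le t}(X_v-z),\qquad U_t=\frac{W_t}{L_t}=\hat Z(t+1)-z .$$
We reveal each capacity when its voter arrives. Let the next voter have vote $X$, capacity $m$ and $j$ correct references. Unless a draw is repeated, which has conditional probability $O(1/L_t)$,
$$\Delta L=m-r,\qquad\Delta W=m(X-z)-(j-rz),\qquad\Delta S=X-z .$$
These three increments are always bounded, and $\Delta L\ge m-r\ge0$. Up to $O(1/L_t)$, their conditional means are
$$\Lambda,\qquad M(f(z+U_t)-z)-rU_t,\qquad f(z+U_t)-z . \tag{14}$$

### A. A preliminary rate

Put $\gamma(x)=(x-f(x))/(x-z)$, a polynomial with $\gamma(z)=1-\lambda$. It is positive on $\mathcal I=[0,1]$ in the one-peak phase. In the two-peak phase it is positive on $\mathcal I=[1/2-\varepsilon,1]$ for some $\varepsilon>0$. From (14),
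$$U_{t+1}=(1-\theta_t)U_t+\epsilon_t+O(L_t^{-2}),\qquad\theta_t=M\gamma(z+U_t)/L_t ,$$
where $\epsilon_t$ is a martingale difference of size $O(1/L_t)$.

Apply the Azuma–Hoeffding inequality, first to the capacities and then to the martingales stopped when $L_t<\Lambda t/4$. For large $n$, a union bound gives an event $\mathcal E$ of probability at least $1-\exp(-n^{0.05})$ on which, for all $t'\ge t\ge n$,
$$L_t\ge\Lambda t/4,\qquad|L_t-\Lambda t|\le C(n+t^{0.6}),\qquad\Big|\sum_{t\le i<t'}\epsilon_i\Big|\le t^{-0.45}.$$

Work on $\mathcal E$. While $z+U_i$ stays in $\mathcal I$, we have $c/i\le\theta_i\le1$, and summation by parts gives
$$U_{t'}=U_t\prod_{t\le i<t'}(1-\theta_i)+O(t^{-0.45}). \tag{15}$$
With $t=n$, this shows by induction that $z+U_i$ never leaves $\mathcal I$. It also shows that $U_i=o(1)$ for $i\ge n^2$.

For such $i$, $i\theta_i=M(1-\lambda)/\Lambda+o(1)=1+\kappa+o(1)$. The product in (15) from $t$ to $2t$ is then at most $2^{-0.9}$. Iterating over dyadic blocks gives $|U_t|\le C(n^2/t)^{0.9}+Ct^{-0.45}$. Thus
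$$U_t=O(t^{-0.45})\qquad(t\ge n^4).$$

### B. The variances

Put $V_t=W_t/\Lambda$, and note that $\kappa=(r-M\lambda)/\Lambda$. On $\mathcal E$ and for $t\ge n^4$, we have $U_t=V_t/t+O(t^{-0.85})$. Linearizing (14) gives
$$\Delta V=-\kappa V_t/t+\xi_t+O(t^{-0.85}),\qquad\Delta S=\lambda V_t/t+\xi'_t+O(t^{-0.85}),$$
where $\xi_t,\xi_t'$ are bounded martingale differences.

Let $J(x)=(1-x^\kappa)/\kappa$, read as $-\log x$ when $\kappa=0$. Solving the recursions from time $n^4$ gives, for $t\ge n^{10}$,
$$V_t=\sum_{n^4\le s<t}(s/t)^\kappa\xi_s+O(t^{0.4}),\qquad S_t=\sum_{n^4\le s<t}\big[\xi'_s+\lambda J(s/t)\xi_s\big]+O(t^{0.4}\log t).$$
All these quantities are bounded by a polynomial in $t$. Since $t\le\exp(n^{0.01})$, the complement of $\mathcal E$ contributes $o(1)$ to their second moments.

On $\mathcal E$, the conditional covariance of $(\xi_s,\xi_s')$ converges, uniformly in $s\ge n^4$, to its value for $j\sim\mathrm{Bin}(r,z)$. For that law, put
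$$\zeta=j/r-z,\qquad\eta=X-z-\lambda\zeta,\qquad\eta'=(m/M-1)(X-z).$$
Since $\operatorname{Cov}(X,j)=\lambda z(1-z)$ and $m$ is independent of $(X,j)$, these variables are centered and uncorrelated. Their variances are $b-a$, $\sigma^2$ and $\tau\sigma^2$, respectively. In terms of them,
$$\xi=\mu(1+\kappa)(\eta+\eta')-\kappa\zeta,\qquad\xi'=\eta+\lambda\zeta .$$
Orthogonality of martingale differences now gives
$$\frac{EV_t^2}t\to\frac{(1+\tau)a(1+\kappa)^2+(b-a)\kappa^2}{1+2\kappa},$$
$$\frac{ES_t^2}t\to\int_0^1\Big[\sigma^2\big(1+\lambda\mu(1+\kappa)J\big)^2+(b-a)\lambda^2x^{2\kappa}+\tau\sigma^2\big(\lambda\mu(1+\kappa)J\big)^2\Big]dx .$$

We have $\int_0^1J=1/(1+\kappa)$ and $\int_0^1J^2=2/((1+\kappa)(1+2\kappa))$. The terms without $\tau$ therefore sum to $\alpha_\omega$ and $\beta_\omega$. The terms with $\tau$ are at most $\tau\alpha_\omega$ and $\tau\beta_\omega$. Finally, $Z(t)-z=S_t/t$, and $\hat Z(t)-z=V_t/t+O(t^{-0.85})$ on $\mathcal E$. This proves the lemma. ∎
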